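# The Tradeoff between Bit Depth and Sample Size in Robust Quantized Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded $d\times d$ matrix of nuclear norm at most $\sqrt r\,d$ can be estimated from $n$ randomly flipped bits with root-mean-square error $O((rd/n)^{1/4})$. We determine how much more bits per entry can help. In our model, one randomized $b$-bit quantizer with hidden randomness acts on the exact value of every sampled entry, and each bit is then flipped with a known probability $\tau<1/2$.

For fixed $b$ and $\tau$, and $d\max\{r,\log d\}\lesssim n\le d^2/2$, the minimax mean absolute error over all quantizers is of order $(rd/n)^{(1-2^{-b})/2}$. We also find its sharp dependence on $\tau$. On the max-norm ball, the same rate holds for the root-mean-square error up to a logarithm. On the nuclear-norm ball, no fixed $b$ improves the order of the squared error.

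Our quantizer follows a space-filling curve. In contrast, when $\tau>0$, dithering followed by thresholding cannot beat the exponent $1/4$ for any fixed $b$. Our estimator for fixed $b$ is not efficient. With $O(\log\log d)$ bits and fixed $\tau$, a polynomial-time estimator matches the mean absolute error of exact observations up to polylogarithmic factors.

## 1 Introduction

Davenport et al. [8] showed that an approximately low-rank matrix can be recovered from the signs of a few entries, provided that noise is added before the signs are taken. Shen, Awasthi and Li [21] allowed these signs to be flipped at random. Both papers obtain mean squared error of order $\sqrt{rd/n}$, with lower bounds for regular link functions. Entrywise accuracy $\epsilon$ therefore costs about $rd/\epsilon^4$ observations. With exact entries, about $rd/\epsilon^2$ observations suffice for mean absolute error $\epsilon$, up to a logarithm [10].

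Shen et al. single out the tradeoff between bit depth and sample size as unresolved. We study it in the $b$-bit version of their model and ask two questions. **(a)** Can a fixed number of bits improve on $\epsilon^{-4}$? **(b)** How much of the improvement survives the flips?

**Contribution.** We optimize over all randomized quantizers that treat every entry alike, for a known flip probability $\tau$. On the nuclear-norm ball of [8, 21], mean absolute error of order $\epsilon$ takes
$$
n\;\asymp\; rd\cdot\min_{1\le k\le b}\ \epsilon^{-2-2/m_k}\,(1-2\tau)^{-2w_k/m_k}
$$
observations, as long as this number lies in the sampling range of Section 2. The constants depend only on $b$, and
$$
m_k=\sum_{i=1}^k\binom bi,\qquad w_k=\sum_{i=1}^k i\binom bi. \tag{1}
$$
For fixed $\tau$, the exponent of $1/\epsilon$ is thus $4$ for one bit, $8/3$ for two bits and $16/7$ for three.

This is a special case of upper and lower bounds for entrywise $\ell_p$ losses, with $p\ge1$ on the nuclear-norm ball and $p\ge2$ on the max-norm ball. The bounds always match up to logarithms. They also show that the squared-error rate of [21] cannot be improved on the nuclear-norm ball by any quantizer of fixed depth.

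### 1.1 Related Work

Cai and Zhou [6] obtained the 1-bit squared-error rate $\sqrt{rd/n}$ on the max-norm ball. Multi-level observations were studied by Bhaskar [4] and Klopp et al. [13] for prescribed smooth links, and by Chen, Ng and Wang [7] for dithered uniform quantization. These three papers treat exactly low-rank matrices, for which the rates differ. Like the lower bounds of [6, 8, 21], ours concern norm balls. Eamaz et al. [9] reveal the dither to the estimator, which is a different model. We know of no earlier minimax result for matrix completion over all quantizers of a given depth.

Several of our ingredients are classical.

- Shannon [20] discussed gaining precision by folding a curve into a higher-dimensional signal space.
- Boufounos [5] used non-monotone scalar quantizers with known dither.
- Encoding a message in the distribution of a symbol underlies coding for permutation channels [15].
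- Our curve is an anisotropic, finite version of those of Peano [17] and Osgood [16].
- Our estimators use pairwise tests in the manner of [3], the interval intersection rule of [11], and online matrix prediction [12].
- The hard instances combine the repeated blocks of [8] with a thin strip, a shape also used in [10].

Folding a curve is not enough by itself. Each entry is seen at most once, so its output distribution cannot be estimated separately. The curve must allow evidence to be pooled over entries whose values are only close, and it must allow this at every scale.

**Notation.** We write $\|M\|_\infty$, $\|M\|_*$ and $\|M\|$ for the largest absolute entry, the nuclear norm and the spectral norm. The max-norm $\|M\|_{\max}$ is the minimum, over factorizations $M=UV^\top$, of the product of the largest Euclidean row norms of $U$ and $V$. Entries are indexed by $e=(i,j)$.

We put $m=2^b-1$. The letter $S$ ranges over the $m$ nonempty subsets of $[b]$, and $\chi_S(y)=\prod_{i\in S}y_i$. The Hellinger distance is given by $H^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. Unless stated otherwise, $\mathrm c$ and $\mathrm C$ are positive constants that depend only on $b$ and $p$.

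## 2 Problem Setup

Let $M\in\mathbb R^{d_1\times d_2}$ with $2\le d_1\le d_2$, and let $r\ge1$. We make the following assumptions.

- $(A1)$ Each entry belongs to $\Omega$ independently with probability $\pi=n/(d_1d_2)$, where $(d_1+d_2)\log(d_1d_2)\le n\le d_1d_2/2$.
- $(A2)$ $\|M\|_\infty\le1$. Other bounds reduce to this one by rescaling.
- $(A3)$ $\|M\|_*\le\sqrt{rd_1d_2}$.

Let $\mathcal M_1$ be the set of matrices satisfying $(A2)$ and $(A3)$. Let $\mathcal M_2\subset\mathcal M_1$ be the set satisfying $(A2)$ and $\|M\|_{\max}\le\sqrt r$. Both contain every matrix of rank at most $r$ that satisfies $(A2)$ [10].

A *$b$-bit quantizer* is any family of distributions $Q(\cdot\mid x)$ on $\{\pm1\}^b$, indexed by $x\in[-1,1]$. For each $e\in\Omega$, a word $Y_e\sim Q(\cdot\mid M_e)$ is drawn independently. Each of its bits is flipped independently with probability $\tau\in[0,1/2)$, which gives $Y'_e$. We write $P_x$ for the law of $Y'_e$ when $M_e=x$. The estimator sees only $\Omega$ and $(Y'_e)_{e\in\Omega}$.

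For $b=1$, this is the model of [21] with independent flips and an arbitrary link $f(x)=Q(+1\mid x)$. The quantizer and the estimator may depend on all the parameters, including $n$ and $\tau$. The same quantizer must serve every entry.

For $\nu\in\{1,2\}$ and $p\ge\nu$, define
$$
\mathcal L_p(\widehat M,M)=\frac1{d_1d_2}\sum_e|\widehat M_e-M_e|^p,\qquad
R_{\nu,p}(Q)=\inf_{\widehat M}\sup_{M\in\mathcal M_\nu}\mathbb E\,\mathcal L_p(\widehat M,M).
$$
Throughout, we write
$$
\gamma=1-2\tau,\qquad \delta=\frac{rd_2}{n},\qquad \lambda=\log(3+1/\delta).
$$

## 3 Main Results

Two quantities govern the risk. With $m_k$ and $w_k$ as in (1), they are
$$
\omega(t)=\max_{1\le k\le b}\,(t\gamma^{w_k})^{1/m_k}\qquad(0<t\le1), \tag{2}
$$
$$
\Psi_{\nu,p}=\sup_{0<t\le1}\ t^p\min\Big\{1,\frac{\sqrt\delta}{t\,\omega(t)}\Big\}^{\nu}. \tag{3}
$$

The flips multiply the mean of $\chi_S$ by $\gamma^{|S|}$. The parity means of $P_x$ thus lie in a box with sides of order $\gamma^{|S|}$, and $\omega(t)$ is the mesh at which this box has $1/t$ cells:
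$$
\prod_S\max\{1,\gamma^{|S|}/\omega(t)\}=1/t. \tag{4}
$$
Indeed, the product equals $\max\{1,\max_k\gamma^{w_k}\omega(t)^{-m_k}\}$, and the inner maximum is $1/t$ by (2). The function $\omega$ is increasing and satisfies
$$
\gamma^b\,t^{1/m}\le\omega(t)\le t^{1/m}. \tag{5}
$$

### 3.1 Upper Bound

Call $p$ *critical* if $p=\nu(1+1/m_k)$ for some $1\le k\le b$. The value $p=\nu$ is never critical.

**Theorem 1 (Upper Bound).** *Assume $(A1)$, and let $\nu\in\{1,2\}$ and $p\ge\nu$. For every $b\ge1$ and $\tau\in[0,1/2)$, there is a $b$-bit quantizer $Q$ such that*
$$
R_{\nu,p}(Q)\le
\begin{cases}
\mathrm C\,\lambda^{\nu-1}\,\Psi_{\nu,p}&\text{if $p$ is not critical},\\
\mathrm C\,\lambda^{2\nu}\,\Psi_{\nu,p}&\text{if $p$ is critical}.
\end{cases}
$$

We evaluate $\Psi_{\nu,p}$ in four cases.

- **Absolute error on the nuclear-norm ball.** Balancing the two terms in (3) gives
$$
\Psi_{1,1}=t_*:=\min\Big\{1,\ \min_{1\le k\le b}\big(\delta^{m_k/2}\gamma^{-w_k}\big)^{1/(m_k+1)}\Big\}.
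$$
In regime $k$, only the parities of at most $k$ bits are worth using. For $b=2$, the product of the two bits becomes useful once the target error falls below $\gamma^2$.

- **Squared error on the max-norm ball.** Here $\Psi_{2,2}=t_*^2$. For fixed $\tau$, two bits improve the rate $\delta^{1/2}$ of [6] to $\lambda\delta^{3/4}$.

- **Squared error on the nuclear-norm ball.** We have $\omega(t)\ge\gamma t$, with equality at $t=1$. Hence $\Psi_{1,2}=\min\{1,\sqrt\delta/\gamma\}$ for every $b$. This case is critical only for $b=1$. There, Theorem 1 of [21] with the link $f(x)=1/2+x/4$ already attains the rate without logarithms.

- **Fixed $\tau$ and $\delta\le1$.** By (5), with constants that now also depend on $\tau$,
$$
\Psi_{\nu,p}\asymp\delta^{\frac12\min\{\nu,\ p(1-2^{-b})\}}. \tag{6}
$$

### 3.2 Lower Bound

The lower bound requires neither smoothness nor monotonicity of the quantizer.

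**Theorem 2 (Lower Bound).** *Assume $(A1)$, and let $\nu\in\{1,2\}$ and $p\ge\nu$. For every $\tau\in[0,1/2)$, every $b$-bit quantizer satisfies*
$$
R_{\nu,p}(Q)\ge\mathrm c\,\Psi_{\nu,p}.
$$
*If $\delta\le1$, it also satisfies $R_{1,1}(Q)\ge2^{-16}\,\delta^{(1-2^{-b})/2}$.*

Call $Q$ *ordered* if the words can be listed as $y_1,\dots,y_{2^b}$ so that each $Q(\{y_1,\dots,y_k\}\mid x)$ is nonincreasing in $x$. Adding independent noise and comparing with thresholds gives an ordered quantizer, whatever the noise law, thresholds and binary labels.

**Proposition 3.** *Assume $(A1)$, and let $\nu\in\{1,2\}$ and $p\ge\nu$.*

1. *Every ordered quantizer satisfies $R_{\nu,p}(Q)\ge\mathrm c\,\tau^b\min\{1,\delta/\gamma^2\}^{p/4}$.*
2. *If the sampled entries are observed exactly, the minimax risk on $\mathcal M_\nu$ is at least $2^{-11-p}\min\{1,\delta\}^{\nu/2}$.*

The first part shows that, for fixed $b$ and $\tau>0$, ordered quantizers never improve on the 1-bit exponent. The second part can be compared with (6). For fixed $\tau$ and $\delta\to0$, it shows that $b$ flipped bits are as good as an exact real number, up to logarithms, if and only if $p\ge\nu/(1-2^{-b})$.

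On the nuclear-norm ball, this threshold is $p=2$ for one bit, $4/3$ for two and $8/7$ for three. This explains why the squared loss used in [8, 21] does not reveal the value of more bits. Table 1 summarizes the results for absolute error.

**Table 1: Order of $n/(rd_2)$ at which the minimax mean absolute error on $\mathcal M_1$ is of order $\epsilon$, within the range of $(A1)$.**

| Observations | Sample size |
|---|---|
| Ordered quantizer, fixed $b$, $\tau$ bounded away from $0$ | at least $\epsilon^{-4}\gamma^{-2}$ |
| Best quantizer, $b=1$ | $\epsilon^{-4}\gamma^{-2}$ |
| Best quantizer, $b=2$ | $\min\{\epsilon^{-3}\gamma^{-2},\ \epsilon^{-8/3}\gamma^{-8/3}\}$ |
| Best quantizer, $b=3$ | $\min\{\epsilon^{-8/3}\gamma^{-2},\ \epsilon^{-7/3}\gamma^{-3},\ \epsilon^{-16/7}\gamma^{-24/7}\}$ |
| Exact entries | at least $\epsilon^{-2}$ |

### 3.3 Proof Sketch

At level $j\ge1$, put $\ell_j=2\cdot3^{-j}$. For $0\le u\le3^j$, define the nodes $z_u=-1+u\ell_j$ and the overlapping windows
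$$
W_u=\{x\in[-1,1]:|x-z_u|<\ell_j\}.
$$
We say that $Q$ is *$g$-separated at level $j$* if, for all $|u-v|\ge2$, there are scores $s_{uv}=-s_{vu}:\{\pm1\}^b\to[-2,2]$ such that
$$
\mathbb E_{P_x}s_{uv}\ge g\qquad\text{for every }x\in W_u.
$$
We set $s_{uv}=0$ when $|u-v|\le1$. A single score serves a whole window, which lets us pool entries with different values.

**Lemma 4.** *Let $g_1\ge\dots\ge g_J>0$ satisfy $\sum_jg_j/\omega(3^{-j})\le1$. Then some $b$-bit quantizer is $g_j/(16m)$-separated at level $j$ for every $j\le J$.*

**Lemma 5.** *Assume $(A1)$, and let $Q$ be $g$-separated at level $j$ with $g>0$. There is an estimator such that, for every $M\in\mathcal M_\nu$, the expected fraction of entries with $|\widehat M_e-M_e|\ge3\ell_j$ is at most*
$$
\mathrm C\,\lambda^{\nu-1}\big(\sqrt\delta/(\ell_jg)\big)^{\nu}.
$$

Theorem 1 follows by dividing the budget of Lemma 4 among the levels and merging the resulting estimators. The lower bound rests on two corresponding statements.

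**Lemma 6.** *Let $Q$ be a $b$-bit quantizer and let $t\in(0,1]$. For each of the values $h=16t^{1/m}$ and $h=2^{b+4}\omega(t)$, there are $x,x'\in[-\frac12,\frac12]$ with $|x-x'|\ge t$ and $H(P_x,P_{x'})\le h$.*

**Lemma 7.** *Assume $(A1)$ and $p\ge\nu$, and let $(P_x)$ be any family of discrete observation laws. Let $t,h>0$. If $x,x'\in[-\frac12,\frac12]$ satisfy $|x-x'|\ge t$ and $H(P_x,P_{x'})\le h$, then the minimax risk on $\mathcal M_\nu$ is at least*
$$
2^{-11-p}\,t^p\min\{1,\sqrt\delta/(th)\}^{\nu}.
$$

Full proofs are given in Appendices A and B.

## 4 A Polynomial-Time Estimator

The estimators of Lemma 5 solve non-convex min-max problems. A slowly growing bit depth avoids this.

**Theorem 8.** *Assume $(A1)$ and $\delta\le1/2$, and put $J=\lceil\log_2(1/\sqrt\delta)\rceil$. There are a quantizer with $b\le3\log_2J+9$ bits and a randomized estimator, using a number of arithmetic operations polynomial in $d_2$, such that*
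$$
\sup_{M\in\mathcal M_1}\mathbb E\,\mathcal L_1(\widehat M,M)\le\mathrm C\,J^5\gamma^{-b}\sqrt{\delta\log d_2}.
$$
*Here $\mathrm C$ is an absolute constant.*

For fixed $\tau$, this is within a polylogarithmic factor in $d_2$ of the lower bound for exact entries. Suppose also that $\delta\le d_2^{-a}$ for a fixed $a>0$. By the second bound of Theorem 2, any scheme with such a guarantee needs $b\ge(1-o(1))\log_2J$. In this regime, the bit depth of Theorem 8 is optimal within a factor $3+o(1)$. The proof is in Appendix C.

## 5 Conclusion

For a common memoryless quantizer and a known flip probability, we have determined how bit depth, flipping noise and sample size trade off. The bounds match up to constants depending on $b$ for absolute error on the nuclear-norm ball, and up to logarithms in all the cases considered. The answer is governed by the metric entropy of the set of output distributions that remain possible after flipping.

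We do not know whether the optimal exponent for fixed $b\ge2$ can be reached in polynomial time, or which of the logarithms are necessary. Our upper bounds also require the quantizer to see the exact entry. Uncontrolled noise before quantization would need a separate analysis.

## A Proof of the Upper Bound

### A.1 Proof of Lemma 4

Let $B_0=\prod_S[0,\gamma^{|S|}/m]\subset\mathbb R^m$. For $\mu\in B_0$, the formula
$$
Q_\mu(y)=2^{-b}\Big(1+\sum_S\mu_S\gamma^{-|S|}\chi_S(y)\Big)
$$
defines a probability distribution. After the flips, $\chi_S$ has mean $\mu_S$. It therefore suffices to construct a suitable map from $[-1,1]$ to $B_0$.

**Subdivision.** Put $\theta_j=g_j/\omega(3^{-j})$. Each axis starts as one interval. At step $j$, let $n_S$ be the number of earlier steps that used axis $S$. Choose an axis $S_j$ maximizing $\gamma^{|S|}3^{-n_S}$, and call the maximum $\sigma_j$. From every interval on that axis, remove two open gaps, each a fraction $\theta_j/4$ of its length, leaving three closed intervals of equal length. The products of the current intervals form a grid of $3^j$ boxes.

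For each $k$,
$$
3^{j-1}\ge\prod_{|S|\le k}3^{n_S}\ge\gamma^{w_k}\sigma_j^{-m_k}.
$$
Hence $\sigma_j\ge\omega(3^{1-j})\ge\omega(3^{-j})$. Since $\prod_i(1-\theta_i/2)\ge1/2$, the intervals cut at step $j$ have length at least $\sigma_j/(2m)$. The new gaps therefore have length at least $g_j/(8m)$. Because the $g_i$ are nonincreasing, the same bound holds for all earlier gaps.

**Ordering.** We order the boxes of each level and give each box a label $c\in\{\pm1\}^m$, which records the corner at which the path enters. Let $c^{[S]}$ agree with $c$ on axis $S$ and with $-c$ on all other axes. We maintain the following property.

> If a box $B$ with label $c$ is followed by $B'$, then for some axis $S$, the box $B'$ is one grid step from $B$ along $S$ in direction $-c_S$, and its label is $c^{[S]}$.

Label $B_0$ arbitrarily. At step $j$, replace each box of label $c$ by its three children. List them in direction $-c_{S_j}$ and label them $c,\ c^{[S_j]},\ c$. The property then holds between consecutive siblings.

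Now let $B,B'$ be consecutive parents, adjacent along $S$. The last child of $B$ has label $c$ and lies on side $-c_{S_j}$ of $B$. The first child of $B'$ has label $c^{[S]}$ and lies on side $c^{[S]}_{S_j}$ of $B'$. If $S\ne S_j$, these are the same side. If $S=S_j$, these sides face each other. In both cases the two children are one step apart along $S$, in the required direction.

**The quantizer.** At level $j$, partition $[-1,1]$ into the cells $[z_u,z_{u+1})$, with the last cell closed. Match these cells in order with the level-$j$ boxes. Let $\mu(x)$ be the center of the box matched to the level-$J$ cell of $x$, and put $Q(\cdot\mid x)=Q_{\mu(x)}$. The orders are nested, so at every level $\mu$ maps each cell into its box.

A window is contained in one cell or in two consecutive cells. The grid indices of the corresponding boxes form a product of integer intervals. For $|u-v|\ge2$, the products belonging to $W_u$ and $W_v$ are disjoint, so their projections on some axis $S$ are disjoint. A gap on that axis thus separates $\mu(W_u)$ from $\mu(W_v)$.

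Let $a\in[0,1]$ be the midpoint of this gap. With the appropriate sign, $s_{uv}=-s_{vu}=\pm(\chi_S-a)$ gives separation $g_j/(16m)$. ∎

### A.2 Proof of Lemma 5

Write $\ell=\ell_j$, and let $\mathrm{err}(X)$ be the fraction of entries with $|X_e-M_e|\ge3\ell$. Note that $g\le2$.

**The case $\nu=1$.** The functions $\Lambda_u(x)=(1-|x-z_u|/\ell)_+$ sum to one on $[-1,1]$, and $\Lambda_u$ is positive exactly on $W_u$. Put
$$
s(x,x',y)=\sum_{u,v}\Lambda_u(x)\Lambda_v(x')s_{uv}(y).
$$
This function is antisymmetric in $(x,x')$ and is $(4/\ell)$-Lipschitz in $x'$. Every term has nonnegative mean under $P_x$. If $|x-x'|\ge3\ell$, all pairs of positive weight have $|u-v|\ge2$. Hence
$$
\mathbb E_{P_x}s(x,x',\cdot)\ge g\,\mathbf 1_{\{|x-x'|\ge3\ell\}}.
$$

Define
$$
T(X,X')=\frac1n\sum_{e\in\Omega}s(X_e,X'_e,Y'_e),\qquad
\widehat M\in\arg\min_{X\in\mathcal M_1}\max_{X'\in\mathcal M_1}T(X',X).
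$$
For deterministic $X$, we have $\mathbb E\,T(M,X)\ge g\,\mathrm{err}(X)\ge0$. Let
$$
Z=\max_{X\in\mathcal M_1}|T(M,X)-\mathbb E\,T(M,X)|.
$$
By the choice of $\widehat M$ and antisymmetry,
$$
g\,\mathrm{err}(\widehat M)\le T(M,\widehat M)+Z\le\max_{X'}T(X',M)+Z\le2Z. \tag{7}
$$

Let $\Xi$ have independent uniform signs on $\Omega$ and zeros elsewhere. Each summand of $T(M,X)$ vanishes at $X_e=M_e$. Symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give
$$
\mathbb EZ\le\frac{16}{n\ell}\,\mathbb E\max_{X\in\mathcal M_1}|\langle\Xi,X-M\rangle|
\le\frac{32\sqrt{rd_1d_2}}{n\ell}\,\mathbb E\|\Xi\|.
$$

Seginer's theorem [19] applies to any matrix with i.i.d. centered entries. It bounds the expected spectral norm by an absolute constant times the expected largest Euclidean norm of a row or column. For $\Xi$, the squares of these norms are binomial variables $N_i$ with means at most $n/d_1$. By $(A1)$,
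$$
\mathbb E\max_iN_i\le\log\sum_i\mathbb E\exp(N_i)\le\log(d_1+d_2)+2n/d_1\le3n/d_1.
$$
Thus $\mathbb EZ\le\mathrm C\sqrt\delta/\ell$, and (7) proves the claim.

**The case $\nu=2$.** By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank-one sign matrices [18]. So $M=\mathbb E[2\sqrt r\,A]$ for some random rank-one sign matrix $A$.

Average $k=\lceil32r\lambda/\ell^2\rceil$ independent copies of $2\sqrt r\,A$. By Hoeffding's inequality, each entry deviates by at least $\ell/2$ with probability at most $2\exp(-\lambda)\le2\delta$. Some such average is therefore at distance less than $\ell/2$ from $M$ on every entry outside a set $B$ with $|B|\le2\delta d_1d_2$.

For every possible average of $k$ terms, replace each entry by the index of a nearest node. This gives a family $\mathcal U$ of index matrices that does not depend on $M$, with
$$
\log|\mathcal U|\le k(d_1+d_2)\le\mathrm C\,n\delta\lambda/\ell^2.
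$$
Some $U^*\in\mathcal U$ satisfies $M_e\in W_{U^*_e}$ for all $e\notin B$. Define
$$
T(U,U')=\frac1n\sum_{e\in\Omega}s_{U_eU'_e}(Y'_e),\qquad
\widehat U\in\arg\min_{U\in\mathcal U}\max_{U'\in\mathcal U}T(U',U),
$$
and output $\widehat M_e=z_{\widehat U_e}$.

Let $D(U)$ be the number of $e\notin B$ with $|U_e-U^*_e|\ge2$, divided by $d_1d_2$. Put $\beta=g/8$. For $|s|\le2$ we have $\exp(-\beta s)\le1-\beta s+4\beta^2$. The expectation $\mathbb E\exp(-\beta nT(U^*,U))$ factors over the entries:

- an entry counted by $D(U)$ contributes at most $1-\pi\beta g/2$;
- an entry of $B$ contributes at most $1+3\pi\beta$;
- every other entry contributes $1$.

Consequently,
$$
\mathbb E\exp\big(\beta n[gD(U)/2-T(U^*,U)]\big)\le\exp(6\beta n\delta).
$$
It follows that $Z=\max_U[gD(U)/2-T(U^*,U)]$ satisfies $\mathbb EZ\le6\delta+\log|\mathcal U|/(\beta n)$. The argument of (7) gives $gD(\widehat U)/2\le2Z$.

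An entry outside $B$ that is not counted by $D(\widehat U)$ has error less than $2\ell$. Hence
$$
\mathbb E\,\mathrm{err}(\widehat M)\le2\delta+4\,\mathbb EZ/g\le\mathrm C\,\delta\lambda/(\ell g)^2.\qquad∎
$$

### A.3 Proof of Theorem 1

Put $t_j=3^{-j}$ and $\Psi=\Psi_{\nu,p}$. The integers $j\ge1$ with $t_j\omega(t_j)\ge\sqrt\delta$ form a possibly empty initial segment $1,\dots,J$, and $J\le\lambda$. Taking $t=t_{J+1}$ in (3) gives $t_J^p\le3^p\Psi$. If $J=0$, the zero estimator suffices. Otherwise, for $1\le j\le J$, set
$$
a_j=t_j^p\Big(\frac{\sqrt\delta}{t_j\omega(t_j)}\Big)^{\nu}\le\Psi,\qquad
A=\sum_{j=1}^Ja_j^{1/(\nu+1)},\qquad
g_j=\frac{\omega(t_j)\,a_j^{1/(\nu+1)}}{A}.
$$
Then $\sum_jg_j/\omega(t_j)=1$. Moreover, $g_j^{\nu+1}$ is proportional to $t_j^{p-\nu}\omega(t_j)$, which is nonincreasing in $j$. Take the quantizer of Lemma 4, and let $\widehat M^{(j)}$ be the estimator of Lemma 5 at level $j$.

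For each entry $e$, let $I_0=[-1,1]$, and let $I_j$ be the closed interval of radius $3\ell_j$ about $\widehat M^{(j)}_e$. Choose $\widehat M_e$ in the last nonempty intersection $I_0\cap\dots\cap I_j$.

If $M_e$ lies in all the intervals, the error is at most $12t_J$. If $I_j$ is the first interval to miss $M_e$, then both $M_e$ and $\widehat M_e$ lie in $I_{j-1}$, so the error is at most $36t_j$. Therefore
$$
\mathbb E\,\mathcal L_p(\widehat M,M)
\le\mathrm Ct_J^p+\mathrm C\lambda^{\nu-1}\sum_{j=1}^Jt_j^p\Big(\frac{\sqrt\delta}{t_jg_j}\Big)^{\nu}
=\mathrm Ct_J^p+\mathrm C\lambda^{\nu-1}A^{\nu+1}.
$$

We always have $A^{\nu+1}\le J^{\nu+1}\Psi$, which proves the critical case.

For the other case, note that $u\mapsto(p-\nu)u-\nu\log\omega(\exp u)$ is concave and piecewise linear. Its slopes are among the numbers $p-\nu-\nu/m_k$. If $p$ is not critical, these are bounded away from zero in terms of $b$ and $p$. The $a_j$ then decay geometrically on each side of the peak of this function, so $A^{\nu+1}\le\mathrm C\max_ja_j\le\mathrm C\Psi$. ∎

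## B Proof of the Lower Bound

### B.1 Proof of Lemma 6

Take $N=\lfloor1/t\rfloor+1>1/t$ points with spacing $t$ in $[-\frac12,\frac12]$. The corresponding vectors $\sqrt{P_x}$ lie on the unit sphere of $\mathbb R^{m+1}$. Let $a\le\sqrt2$ be their least pairwise distance. We may assume $a>0$.

The open balls of radius $a/2$ about these vectors are disjoint and lie in a spherical shell. Comparing volumes gives
$$
N(a/2)^{m+1}\le(1+a/2)^{m+1}-(1-a/2)^{m+1}\le(m+1)\,a\,2^m.
$$
Thus $N\le2(m+1)(4/a)^m\le(16/a)^m$. The closest pair has $H=a/\sqrt2\le16t^{1/m}$, which is the first claim. By (5), this also gives the second claim when $\gamma>1/2$.

Now let $\gamma\le1/2$. The mean of $\chi_S$ under $P_x$ lies in $[-\gamma^{|S|},\gamma^{|S|}]$. Divide this range into $\lfloor\max\{1,\gamma^{|S|}/\omega(t)\}\rfloor$ equal intervals, each of length at most $4\omega(t)$. By (4), there are at most $1/t<N$ product cells, so two of our points $x,x'$ share a cell.

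Parseval's identity gives $\|P_x-P_{x'}\|_2\le4\omega(t)$. Every output word has probability at least $\tau^b$, so
$$
H^2(P_x,P_{x'})\le\frac{\|P_x-P_{x'}\|_2^2}{8\tau^b}. \tag{8}
$$
Since $\tau\ge1/4$, the right-hand side is at most $2\cdot4^b\omega(t)^2$. ∎

### B.2 Proof of Lemma 7

Since $H\le1$, we may assume $h\le1$. Put $\Delta=|x-x'|$ and
$$
s=\min\Big\{d_1,\Big\lceil\frac1{\pi h^2}\Big\rceil\Big\},\qquad
\kappa=\begin{cases}\sqrt{rd_1/s}\,/\Delta,&\nu=1,\\ r/\Delta^2,&\nu=2,\end{cases}\qquad
k=\lfloor\min\{d_1/s,\kappa\}\rfloor\ge1.
$$

Split the first $ks$ rows into $k$ groups of size $s$. A *block* is the intersection of a group with a column. Let $\Sigma$ equal an independent uniform sign on each block and zero on the remaining rows. Set
$$
M=\frac{x+x'}2\,\mathbf 1\mathbf 1^\top+\frac\Delta2\,\Sigma.
$$

We can write $\Sigma=UV^\top$, where the rows of $U$ are standard basis vectors or zero and the rows of $V$ lie in $\{\pm1\}^k$. Hence $\|\Sigma\|_{\max}\le\sqrt k$ and $\|\Sigma\|_*\le k\sqrt{sd_2}$. Since $k\le\kappa$ and $r\ge1$, each of the two terms of $M$ uses at most half of the relevant norm budget. So $M\in\mathcal M_\nu$.

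The blocks cover a fraction
$$
\frac{ks}{d_1}\ge\frac12\min\Big\{1,\frac{rs}{d_1\Delta^2}\Big\}^{\nu/2}
\ge\frac12\min\Big\{1,\frac{\sqrt\delta}{\Delta h}\Big\}^{\nu} \tag{9}
$$
of the entries. The second inequality holds because either $s=d_1$ or $s\ge1/(\pi h^2)$.

Fix a block. The data outside it are independent of its sign and of its own data. We have $\pi h^2\le1/2$ and $s\pi h^2\le2$. So the Hellinger affinity between the two possible laws of the block's data is at least
$$
(1-\pi h^2)^s\ge4^{-s\pi h^2}\ge1/16.
$$
By Le Cam's inequality $\sum\min\{P,P'\}\ge\frac12(\sum\sqrt{PP'})^2$, every guess of the sign fails with probability at least $2^{-10}$.

Each entry of each block is therefore estimated with error at least $\Delta/2$ with probability at least $2^{-10}$. By (9), the Bayes risk is at least
$$
2^{-11-p}\Delta^p\min\{1,\sqrt\delta/(\Delta h)\}^\nu.
$$
Since $p\ge\nu$, this expression is nondecreasing in $\Delta$, and we may replace $\Delta$ by $t$. ∎

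### B.3 Proofs of Theorem 2 and Proposition 3

For Theorem 2, combine Lemmas 6 and 7 with $h=2^{b+4}\omega(t)$ and take the supremum over $t$. For its second bound, use $h=16t^{1/m}$ and $t=\delta^{m/(2m+2)}$.

For the first part of Proposition 3, we may assume $\tau>0$. Use the points from the proof of Lemma 6. Each of the $m$ nontrivial cumulative probabilities is monotone, so the $\ell_1$ distances between the laws $Q(\cdot\mid x)$ at consecutive points sum to at most $2m$. There are at least $1/(2t)$ consecutive pairs, so one pair has distance at most $4mt$.

By Parseval's identity, the flips multiply $\ell_2$ distances between distributions by at most $\gamma$. Then (8), which holds for every $\tau>0$, gives $H\le\sqrt2\,m\gamma t\,\tau^{-b/2}$ for this pair. Apply Lemma 7 with $t=\min\{1,\delta/\gamma^2\}^{1/4}$.

For the second part, apply Lemma 7 to point masses, with $t=h=1$. ∎

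## C Proof of Theorem 8

**The quantizer.** Put $\epsilon=2^{-J}\le\sqrt\delta$. Divide $[-1,1]$ into $2^J$ cells of length $2\epsilon$, viewed as the leaves of a complete binary tree. Let $u(x)$ be the cell of $x$.

We define two families of vectors indexed by the non-root nodes. Let $a_u$ be the indicator of the $J$ nodes on the path to leaf $u$. Let $c_v$ be supported on the siblings of the nodes on the path to $v$, with value $+1$ on left siblings and $-1$ on right siblings. Then $\|a_u\|_2^2=\|c_v\|_2^2=J$. Also, $\langle c_v,a_u\rangle$ equals $1$, $0$ or $-1$ according as $v>u$, $v=u$ or $v<u$.

Let $b$ be minimal with $m=2^b-1\ge200J^3$. Then $m\le400J^3$ and $b\le3\log_2J+9$. Let $\Pi$ be a uniformly random sign matrix with $m$ rows, indexed by the sets $S$. By [1], for every vector $w$ and every $\zeta\in(0,1)$,
$$
\Pr\Big(\big|\|\Pi w\|_2^2/m-\|w\|_2^2\big|>\zeta\|w\|_2^2\Big)\le2\exp(-m\zeta^2/12).
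$$
Apply this to all the vectors $c_v\pm a_u$ with $\zeta=1/(2J)$. By a union bound and polarization, with probability at least $1/2$,
$$
\big|\langle\Pi c_v,\Pi a_u\rangle/m-\langle c_v,a_u\rangle\big|\le1/2\qquad\text{for all }u,v. \tag{10}
$$
Fix such a $\Pi$. Since $2^J\le2\sqrt{d_1}$, condition (10) can be checked in polynomial time.

All coordinates of $\Pi a_u$ and $\Pi c_v$ are at most $J$ in absolute value. Hence
$$
Q(y\mid x)=2^{-b}\Big(1+\frac1{Jm}\sum_S(\Pi a_{u(x)})_S\,\chi_S(y)\Big)
$$
is a quantizer. Define
$$
s(z,y)=J\sum_S(\Pi c_{u(z)})_S\,\gamma^{-|S|}\chi_S(y)\qquad(|z|\le1),
$$
and $s(z,y)=\operatorname{sign}(z)$ for $|z|>1$. Then $|s|\le K:=J^2m\gamma^{-b}$.

For $|z|\le1$, the mean of $s(z,\cdot)$ under $P_x$ is $\langle\Pi c_{u(z)},\Pi a_{u(x)}\rangle/m$. Treating equal and distinct cells separately in (10), we obtain
$$
(z-x)\,\mathbb E_{P_x}s(z,\cdot)\ge|z-x|/2-2\epsilon\qquad(z\in\mathbb R,\ |x|\le1). \tag{11}
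$$

**An online procedure.** Put
$$
D=d_1+d_2,\qquad \rho=\sqrt{rd_1d_2},\qquad N=\lceil n/4\rceil,\qquad \eta=\sqrt{d_1\log D/n}\le1.
$$
Suppose first that we receive a uniformly random sequence of distinct entries $e_t=(i_t,j_t)$, $t\le N$, with their observations. At time $t$, form the $D\times D$ matrix
$$
V_t=\frac{\exp(-\eta\sum_{t'<t}G_{t'})}{\operatorname{tr}\exp(-\eta\sum_{t'<t}G_{t'})}.
$$
Let $X_t$ be $2\rho$ times its upper-right $d_1\times d_2$ block, and put $s_t=s(X_t(e_t),Y'_{e_t})$. The symmetric matrix $G_t$ has value $s_t/K$ at positions $(i_t,d_1+j_t)$ and $(d_1+j_t,i_t)$, and is zero elsewhere.

For symmetric matrices with $\|G_t\|\le1$ and for $\eta\le1$, the matrix multiplicative weights inequality [2] states that
$$
\sum_t\langle G_t,V_t\rangle\le\lambda_{\min}\Big(\sum_tG_t\Big)+\eta\sum_t\langle G_t^2,V_t\rangle+\frac{\log D}\eta.
$$
Here $\langle G_t,V_t\rangle=s_tX_t(e_t)/(K\rho)$. The least eigenvalue of $\sum_tG_t$ is minus the spectral norm of its upper-right block. By $(A3)$, it is at most $\sum_ts_tM_{e_t}/(K\rho)$.

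Next,
$$
\langle G_t^2,V_t\rangle\le V_t(i_t,i_t)+V_t(d_1+j_t,d_1+j_t).
$$
Given the past, $e_t$ is uniform on at least half of all entries. Each row and each column therefore has probability at most $2/d_1$, so $\mathbb E\langle G_t^2,V_t\rangle\le2/d_1$. Altogether,
$$
\frac1N\sum_t\mathbb E\big[s_t\,(X_t(e_t)-M_{e_t})\big]
\le K\rho\Big(\frac{2\eta}{d_1}+\frac{\log D}{\eta N}\Big)\le6K\sqrt{\delta\log D}.
$$
Given the past and $e_t$, the word $Y'_{e_t}$ has law $P_{M_{e_t}}$. So (11) yields
$$
\frac1N\sum_t\mathbb E\,|X_t(e_t)-M_{e_t}|\le4\epsilon+12K\sqrt{\delta\log D}. \tag{12}
$$

**The estimator.** Treat each entry $e$ separately. If $|\Omega\setminus\{e\}|<N-1$, output zero. By Chebyshev's inequality, this happens with probability at most $4/n\le4\sqrt\delta$.

Otherwise, draw $t$ uniformly from $[N]$. Run the procedure on a uniformly random ordered sample of $t-1$ entries of $\Omega\setminus\{e\}$, and output $X_t(e)$. Conditionally on this case, the sample is uniform among sequences of distinct entries that avoid $e$. Averaging the conditional error over $e$ therefore gives exactly the left-hand side of (12). This proves the error bound.

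The estimator computes at most $d_1d_2N$ matrix exponentials of size $D$. It suffices to compute each $X_t$ to entrywise accuracy $\epsilon/K$ and to use the approximation both in $s_t$ and in the output. This adds at most $2\epsilon$ to (12). ∎
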